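\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Notation}{Notation}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\SPAN}{\mathrm{Span}}

\begin{document}
\title{Exact affine LPV models with measured scheduling for generic invertible and generic polynomial discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, in discrete time, nonlinear systems generically have exact affine LPV models whose scheduling signal is computed from measurements, in the following two senses. First, consider smooth systems with $n$ states, $m$ inputs and $r$ independent linear outputs, which are invertible in the state and operate in a compact convex region. An open and dense set of them has a finite-dimensional affine LPV model, valid for every admissible input and scheduled by a smooth function of the last $n$ inputs and outputs. If $m<2r$, then $9n+1$ samples generically give such a model on the original state, with a measured additive term and with matrices in any polytope whose interior contains the Jacobians of the system. The condition $m<2r$ is sharp. For arbitrary $m$, if the scheduling map may be discontinuous, lifting the state by monomials of degree at most $\lfloor m/r\rfloor$ generically suffices, and every lower degree fails on an open set. Second, for polynomial systems no window, invertibility or boundedness is needed. A monic input-output equation, which a generic polynomial system satisfies, yields an affine LPV realization scheduled by monomials in the current input and output.
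\end{abstract}

\section{Introduction}
This paper studies the exact representation of discrete-time nonlinear systems by affine linear parameter-varying systems (\emph{ALPVs}). Petreczky, Merc\`ere and T\'oth \cite{PMT} characterized the input-output maps of ALPVs by Hankel matrices and by input-output equations, treating the scheduling signal as a free variable. When an ALPV stands for a nonlinear plant, this signal is not free: it has to be computed from the measured input and output. This leads to three questions.
\begin{itemize}
\item Which nonlinear systems are ALPVs with measured scheduling? Are they exceptional or typical?
\item Can the state of the plant serve as the state of the ALPV? If not, how much lifting is needed?
\item Which nonlinear input-output equations lead to ALPVs scheduled by the current measurements alone?
\end{itemize}
Our answers are listed below. The first three concern smooth systems $x(t+1)=F(x(t),u(t))$, $y(t)=Cx(t)$, with $n$ states, $m$ inputs and $r$ independent outputs, which are invertible in the state and are considered on a compact convex region. The models hold along \emph{all} trajectories in that region, once the first window of measurements is available.
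\begin{itemize}
\item For an open and dense set of maps $F$, finitely many monomials in $x$ evolve according to an ALPV scheduled by a smooth function of the last $n$ inputs and outputs.
\item If $m<2r$, for instance if the system is square, then for an open and dense set of maps $F$
\begin{equation}\label{eq:own}
 x(t+1)=\sum_{q=1}^{D}p_q(t)A_qx(t)+v(t).
\end{equation}
The convex weights $p_q(t)$ and the signal $v(t)$ are smooth functions of the last $9n+1$ inputs and outputs. The $A_q$ may be the vertices of any polytope which contains the Jacobians $\partial F/\partial x$ in its interior. If $m\ge 2r$, then \eqref{eq:own} is impossible on an open set of systems, for any window.
\item If discontinuous scheduling maps are allowed, the least degree of monomials which suffices generically is exactly $\lfloor m/r\rfloor$.
\item A polynomial system which satisfies input-output equations monic in the latest output is realized by an ALPV scheduled by monomials in $(u(t),y(t))$. The realization is global, and generic polynomial systems satisfy such equations.
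\end{itemize}

\textbf{Motivation and novelty.}
A nonlinear system is easily put in LPV form if the scheduling signal may depend on the whole state. Such a signal is not available to an observer or to an output feedback. In the Takagi--Sugeno literature this is called the problem of unmeasurable premise variables \cite{Ichalal}. Equation \eqref{eq:own} removes the difficulty generically, with the same state and with essentially the polytope used in global linearization \cite{Boyd}. For example, a copy of \eqref{eq:own} with the correction $\sum_qp_qK_q(y-C\hat x)$ is implementable, and its error obeys exactly $e(t+1)=\sum_qp_q(t)(A_q-K_qC)e(t)$.

For identification, the results separate two standard model classes. When $m\ge r$, nonlinear ARX (NARX) equations of every order fail on an open set of systems, whereas ALPVs with measured scheduling exist generically. The reason is that some inputs keep several states indistinguishable forever. A NARX equation has to resolve this ambiguity, while a linear model only has to interpolate between the candidate states. To our knowledge, the representation theorems below are new for $m\ge r$, which includes the single-input single-output case.

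\textbf{Relationship with existing work.}
The realization theory of \cite{PMT} was extended in \cite{PTM17,PTM23}, again with free scheduling. Exact LPV embeddings have been constructed for structured classes of systems \cite{SchoukensToth}, from observability canonical forms \cite{Abbas}, and by dynamic extension \cite{Ichalal}. Immersion into time-invariant linear systems up to output injection is studied in \cite{Jouan}. These constructions rest on structural conditions on the plant.

The theorems of Takens and Aeyels \cite{Takens,Aeyels} justify autoregressive models for generic systems without inputs. Stark et al.\ \cite{Stark} treat typical input sequences. Observability for all inputs is generic when $m<r$; see Gauthier and Kupka \cite{GK} for continuous time and Ammar and Vivalda \cite{AV} for discrete time. The case $m<r$ of Theorem \ref{th:degree} is a variant of the latter result. In topological dynamics, Levin \cite{Levin} has obtained finite-to-one maps in a range where embeddings are not available.

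Several ideas in the proofs come from elsewhere. Jouan and Gauthier \cite{JG} applied the preparation theorem to observation maps of finite multiplicity. Polynomial perturbations are used as in \cite{SYC}. Following a vector along a word until its first linear dependence is a device from the study of random matrix groups \cite{EJ}. Monic equations were considered by Sontag \cite{Sontag}, who showed that they make the canonical realization polynomial. He also showed that a state-affine realization requires bounded degree in the inputs. Theorem \ref{th:static} needs no such bound, because the output takes part in the scheduling.

\textbf{Outline.}
Section \ref{s:def} defines the systems and their models. Section \ref{s:rel} derives ALPV models from bounds on the ambiguity of the state. Section \ref{s:gen} contains the results on generic smooth systems, and Section \ref{s:io} those on input-output equations. The lemmas are proved in the appendix.

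\textbf{Notation.}
Smooth means $C^\infty$. Spaces of smooth maps carry the topology of uniform convergence of all derivatives on compact sets, in which polynomials are dense. The ring of smooth germs at a point $b$ is $\E_b$, and its maximal ideal is $\mm_b$. We put $\Delta_D=\{p\in\R^D\mid p_q\ge0,\ \sum_qp_q=1\}$. The vector of all monomials of degree at most $k$ in $x$, including $1$, is $\Phi_k(x)$. The space of polynomial maps $\R^n\times\R^m\to\R^n$ of degree at most $d$ is $\V_d$.

\section{Nonlinear systems and their ALPV models}\label{s:def}
Following \cite{PMT}, an ALPV with state $z$, input $v$ and scheduling signal $p$ is a system
\begin{equation}\label{eq:alpv}
 z(t+1)=\sum_{q=1}^Dp_q(t)\bigl(A_qz(t)+B_qv(t)\bigr),\qquad y(t)=\sum_{q=1}^Dp_q(t)C_qz(t).
\end{equation}
We compare it with the nonlinear system
\begin{equation}\label{eq:sys}
 x(t+1)=F(x(t),u(t)),\qquad y(t)=Cx(t).
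\end{equation}
Here $F:\R^n\times\R^m\to\R^n$ is smooth, $m\ge1$, and $C\in\R^{r\times n}$ is a fixed matrix of rank $r$ with $1\le r<n$. We choose linear coordinates in which $x=(y,\eta)$, where $\eta\in\R^\nu$ and $\nu=n-r$. We also fix compact convex sets $\X\subset\R^n$ and $\U\subset\R^m$ with non-empty interiors.

\begin{Assumption}\label{as:inv}
For each $u\in\U$, the map $F(\cdot,u)$ is injective on $\X$ and has an invertible Jacobian at every point of $\X$.
\end{Assumption}
This is the invertibility assumption usual in delay embedding theorems, and sampled flows satisfy it. We denote by $\F$ the set of smooth maps satisfying Assumption \ref{as:inv}. It is open in the space of all smooth maps, hence it is a Baire space. The set $\X$ need not be invariant.

\begin{Notation}[Windows]
Put $\pi(t)=(u(t),y(t))$. The \emph{window of lag $L$} at time $t$ is $w(t)=(\pi(t-L),\ldots,\pi(t))$. A trajectory is \emph{admissible} on a time interval if $x\in\X$ and $u\in\U$ on that interval.
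\end{Notation}

\begin{Definition}[Model with measured scheduling]\label{def:model}
A \emph{model of degree $k\ge1$ and lag $L$} of $F$ consists of matrices $A_1,\ldots,A_D$ and a scheduling map $\psi:\R^{(L+1)(m+r)}\to\Delta_D$ such that
\[
 \Phi_k(x(t+1))=\sum_{q=1}^Dp_q(t)A_q\Phi_k(x(t)),\qquad p(t)=\psi(w(t)),
\]
for every trajectory which is admissible on $[t-L,t]$. A \emph{model of degree $0$} is an identity $x(t+1)=\psi(w(t))$ for the same trajectories, where now $\psi$ takes values in $\R^n$. A model is \emph{smooth} if $\psi$ is smooth.
\end{Definition}
A model of degree $0$ gives a NARX equation. A model of degree $k\ge1$ is an ALPV with state $z=\Phi_k(x)$, and $y$ is a linear function of $z$. Hence, after initialization, the model can generate its own scheduling signal, and it then reproduces every admissible trajectory from its input. Equation \eqref{eq:own} is the ALPV \eqref{eq:alpv} with $z=x$, $B_q=I$ and $C_q=C$.

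\section{Relationship between state ambiguity and ALPV models}\label{s:rel}
Fix $F$ and a window $w=(\pi(0),\ldots,\pi(L))$. Let $\X(w)$ be the set of initial states of the trajectories which are admissible on $[0,L]$ and produce $w$. Let $Y_t(x_0)$ be the output at time $t$ from the initial state $x_0$ under the inputs in $w$. Let $J_w$ be the ideal generated by the components of the functions $Y_t-y(t)$, $0\le t\le L$.

\begin{Definition}[Ambiguity and multiplicity]
Put $Q_w=\prod_{x_0\in\X(w)}\E_{x_0}/J_w\E_{x_0}$. The \emph{ambiguity} and the \emph{multiplicity} of $F$ at lag $L$ are
\[
 \sharp_L(F)=\sup_w|\X(w)|,\qquad \mu_L(F)=\sup_w\dim Q_w .
\]
\end{Definition}
Thus $\sharp_L$ counts the states consistent with the data, and $\mu_L$ also takes account of states which differ only infinitesimally.

\begin{Theorem}\label{th:interp}
Let $F\in\F$.
\begin{enumerate}
\item If $\sharp_L(F)\le k+1$, then $F$ has a model of degree $k$ and lag $L$.
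\item If $\mu_L(F)\le k+1$, then $F$ has a smooth model of degree $k$ and lag $L$.
\item Let $\mu_L(F)\le2$, and let the convex hull of $A_1,\ldots,A_D\in\R^{n\times n}$ contain $\partial_xF(\X\times\U)$ in its interior. Then there are smooth maps $\psi$, with values in $\Delta_D$, and $\chi$, such that \eqref{eq:own} holds with $p(t)=\psi(w(t))$ and $v(t)=\chi(w(t))$ for every trajectory admissible on $[t-L,t]$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Put $\phi=\Phi_k\circ F$ if $k\ge1$ and $\phi=F$ if $k=0$. For the first two claims it is enough to find a bounded matrix function $M$, smooth in the second case, such that
\begin{equation}\label{eq:M}
 \phi(x(L),u(L))=M(w)\,\Phi_k(x(L))
\end{equation}
for all trajectories admissible on $[0,L]$. Indeed, for $k\ge1$ we then take a simplex of matrices containing the range of $M$. Its vertices are the $A_q$, and the barycentric coordinates of $M(w)$ form $\psi(w)$.

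1. The final states consistent with $w$ are among some points $\xi_0,\ldots,\xi_k\in\X$. Consider the Kergin polynomial
\[
 \sum_{i=0}^k\int_{\Delta_{i+1}}\partial_x^i\phi\Bigl(\sum_{l=0}^is_l\xi_l,\,u(L)\Bigr)[x-\xi_0,\ldots,x-\xi_{i-1}]\,ds_1\cdots ds_i .
\]
It has degree at most $k$ in $x$, and it agrees with $\phi(\cdot,u(L))$ at every $\xi_l$ \cite{MM}. Its coefficients are bounded independently of $w$, and they define $M(w)$. We put $M(w)=0$ if $\X(w)$ is empty.

2. We use Malgrange's preparation theorem \cite[Ch.~IV, \S3]{GG} in the following form. If $\Omega$ is a smooth map with $\Omega(b)=w$ and $\E_b/\mm_w\E_b$ is finite dimensional, then $\E_b$ is a finitely generated $\E_w$-module, where $\E_w$ acts by composition with $\Omega$.

Let $\Omega$ send $(x_0,u(0),\ldots,u(L))$ to the resulting window, and let $K$ be the compact set of arguments which give admissible trajectories. Fix $w\in\Omega(K)$. The set $Z=\Omega^{-1}(w)\cap K$ is finite. The module $\mathcal M=\prod_{b\in Z}\E_b$ satisfies $\mathcal M/\mm_w\mathcal M=Q_w$, so it is finitely generated over $\E_w$.

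By Assumption \ref{as:inv}, the map $x_0\mapsto x(L)$ is injective on $\X(w)$ and is a local diffeomorphism at its points. Each factor of $Q_w$ is a quotient of an algebra of finite jets. By Hermite interpolation, the polynomials in $x(L)$ therefore map onto $Q_w$. Let $Q^i$ be the image of those of degree at most $i$. If $Q^i=Q^{i+1}$, then $Q^i$ is stable under multiplication by the coordinates, so $Q^i=Q_w$. As $\dim Q^0=1$ and $\dim Q_w\le k+1$, we get $Q^k=Q_w$. By Nakayama's lemma, the entries of $\Phi_k(x(L))$ generate $\mathcal M$.

Hence \eqref{eq:M} holds near $Z$ for some smooth germ $M$ at $w$. As $K$ is compact, it holds at all points of $K$ whose window is close enough to $w$. Equation \eqref{eq:M} is preserved by convex combinations of solutions $M$. A finite partition of unity near the compact set $\Omega(K)$ now gives a smooth, compactly supported solution.

3. Keep this notation, with $k=1$. Let $\xi_0,\xi_1$ be the final states consistent with $w$, with $\xi_0=\xi_1$ if there is only one. Let $u$ be the last input in $w$, and put
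\[
 \bar A=\int_0^1\partial_xF(\xi_0+s(\xi_1-\xi_0),u)\,ds,\qquad \bar v=F(\xi_0,u)-\bar A\xi_0 .
\]
Then $F(x(L),u(L))-\bar Ax(L)-\bar v$ vanishes in $Q_w$. For two states this holds because $Q_w=\R^2$. For one state it holds because the maximal ideal of $Q_w$ has square zero. The entries of this difference thus lie in $\mm_w\mathcal M$, so they are combinations of $1$ and $x(L)$ with coefficients in $\mm_w$. We obtain a local solution $M=[\chi\ \ A]$ of $F(x(L),u(L))=M\Phi_1(x(L))$ with $A(w)=\bar A$.

The matrix $\bar A$ is interior to the polytope, so it is a convex combination of the $A_q$ with strictly positive weights. Near $\bar A$ these weights extend to an affine function of the matrix. Hence $A=\sum_q\psi_qA_q$ near $w$, with $\psi$ smooth and $\Delta_D$-valued. We patch the pairs $(\psi,\chi)$ by a partition of unity, using constants on the complement of $\Omega(K)$.
\end{proof}

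\section{ALPV models of generic systems}\label{s:gen}
We begin with existence, for any number of inputs and outputs.

\begin{Theorem}[Existence]\label{th:exist}
Every $F$ in an open and dense subset of $\F$ has a smooth model of lag $n-1$ and of some degree $k\ge1$, which may depend on $F$.
\end{Theorem}

With a longer window, lifting is often unnecessary.

\begin{Theorem}[Main result on models without lifting]\label{th:main}
Let $m<2r$. Every $F$ in an open and dense subset of $\F$ has the following property. Let the convex hull of $A_1,\ldots,A_D$ contain $\partial_xF(\X\times\U)$ in its interior. Then there are smooth maps $\psi$, with values in $\Delta_D$, and $\chi$, defined on windows of lag $9n$, such that
\[
 x(t+1)=\sum_{q=1}^D\psi_q(w(t))A_qx(t)+\chi(w(t))
\]
for every trajectory admissible on $[t-9n,t]$.
\end{Theorem}

The next theorem explains the threshold $2r$.

\begin{Theorem}[Generic degree]\label{th:degree}
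Let $k=\lfloor m/r\rfloor$.
\begin{enumerate}
\item Every $F$ in a dense $G_\delta$ subset of $\F$ has a model of degree $k$ and lag $(k+2)n$, with a possibly discontinuous scheduling map.
\item If $k\ge1$, there is a non-empty open set of $F\in\F$ for which no identity $y(t+1)=M(w(t))\Phi_{k-1}(x(t))$ holds along all admissible trajectories, whatever the lag and the function $M$. These $F$ have no model of degree less than $k$.
\end{enumerate}
\end{Theorem}
In particular, NARX equations fail on an open set if $m\ge r$, and the conclusion of Theorem \ref{th:main} fails on an open set if $m\ge2r$.

The proofs rest on four lemmas. For a polynomial system, let $S_L$ be the ring of polynomials in the entries of $x(0),u(0),\ldots,u(L-1)$. Let $R_L\subseteq S_L$ be the subalgebra generated by the entries of $\pi(0),\ldots,\pi(L-1)$.

\begin{Lemma}\label{l:open}
For all $L$ and $j$, the set $\{F\in\F\mid\mu_L(F)<j\}$ is open, and $\{F\in\F\mid\sharp_L(F)<j\}$ is a $G_\delta$ set.
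\end{Lemma}

\begin{Lemma}\label{l:finite}
Let $d\ge1$. For every $F$ outside a proper algebraic subset of $\V_d$, the ring $S_n$ is a finitely generated $R_n$-module, and $\mu_{n-1}(F)<\infty$.
\end{Lemma}

\begin{Lemma}\label{l:generic}
Let $j$ be an integer with $m<(j-1)r$, and let $d\ge3j^2(n+1)$. Then $\sharp_{jn}(F)<j$ for Lebesgue-almost every $F\in\V_d\cap\F$. If $j=3$, then also $\mu_{9n}(F)\le2$ for almost every such $F$.
\end{Lemma}

\begin{Lemma}\label{l:sharp}
Let $k\ge1$ and $m\ge kr$. There are equally spaced collinear points $\xi_0,\ldots,\xi_k\in\X$, an input $u^*\in\U$, and a non-empty open set of $F\in\F$ with two properties. First, for every $L$ there are $k+1$ admissible trajectories on $[0,L]$ with a common window, with last input $u^*$ and with final states $\xi_0,\ldots,\xi_k$. Second, $\sum_{i=0}^k(-1)^i\binom kiCF(\xi_i,u^*)\ne0$.
\end{Lemma}

Lemma \ref{l:generic} is the main step. Keeping $j$ outputs equal imposes $(j-1)r$ conditions per time step, against $m$ free inputs. This count alone is not a proof, because trajectories can revisit the same points, and then the conditions are not independent.

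\begin{proof}[Proof of Theorems \ref{th:exist}--\ref{th:degree}]
Every non-empty open subset of $\F$ meets $\V_d$ in a non-empty open set for all large $d$. By Lemmas \ref{l:open} and \ref{l:finite}, the set $\{\mu_{n-1}<\infty\}$ is therefore open and dense in $\F$. By Lemmas \ref{l:open} and \ref{l:generic}, the set $\{\mu_{9n}\le2\}$ is open and dense if $m<2r$. The same lemmas with $j=\lfloor m/r\rfloor+2$ show that $\{\sharp_{jn}<j\}$ is a dense $G_\delta$ set. The three existence claims now follow from Theorem \ref{th:interp}.

For the lower bound, take $F$ as in Lemma \ref{l:sharp}. The identity in question would make $CF(\xi_i,u^*)$ a polynomial of degree less than $k$ in $i$. Its $k$th difference would then vanish, a contradiction.
\end{proof}

\section{Input-output equations and static scheduling}\label{s:io}
For generic smooth systems the window cannot be dropped, whatever lifting is used. If $y(1)=\hat CA(\pi(0))\Phi(x(0))$, then for fixed $y(0)$ each component of $CF$ is a finite sum of products of a function of $u$ and a function of $\eta$. Such maps $F$ form a meagre set, since for every $N$ a suitable $N\times N$ matrix of values is nonsingular on an open and dense set.

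Polynomial systems behave differently. In this section we consider
\begin{equation}\label{eq:poly}
 x(t+1)=F(x(t),u(t)),\qquad y(t)=h(x(t)),
\end{equation}
with polynomial $F$ and $h$. \emph{States and inputs range over $\R^n$ and $\R^m$, and Assumption \ref{as:inv} is not made.}

\begin{Definition}[Monic input-output equations]
System \eqref{eq:poly} satisfies \emph{monic equations of order $L\ge1$} if for each output component $y_i$ there are an integer $e\ge1$ and polynomials $c_0,\ldots,c_{e-1}$ such that, along all trajectories,
\[
 y_i(t+L)^e+\sum_{l=0}^{e-1}c_l\bigl(\pi(t),\ldots,\pi(t+L-1)\bigr)\,y_i(t+L)^l=0 .
\]
\end{Definition}
For $e=1$ this is a polynomial NARX equation. For $e>1$ the equation need not determine the next output.

\begin{Theorem}[Static scheduling]\label{th:static}
Suppose that \eqref{eq:poly} satisfies monic equations. Then there are a polynomial map $\Phi$, a polynomial matrix $A$ and a constant matrix $\hat C$ such that, for all initial states and inputs, the output of \eqref{eq:poly} is the output of
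\begin{equation}\label{eq:static}
 z(0)=\Phi(x(0)),\qquad z(t+1)=A(u(t),y(t))z(t),\qquad y(t)=\hat Cz(t).
\end{equation}
If moreover $F(0,0)=0$ and $h(0)=0$, then the input-output map of \eqref{eq:poly} from $x(0)=0$ is realized by an ALPV \eqref{eq:alpv} with $z(0)=0$ and $v=u$, where $p(t)$ is a vector of monomials in $(u(t),y(t))$.

For $h(x)=Cx$ and any $d\ge1$, monic equations of order $n$ hold for every $F$ outside a proper algebraic subset of $\V_d$.
\end{Theorem}

We split the proof into two lemmas. The first produces a linear system which depends on a window, and the second absorbs the window into the state.

\begin{Lemma}\label{l:module}
Suppose that \eqref{eq:poly} satisfies monic equations of order $L$. Then there are a vector $\xi$ with entries in $S_L$, a polynomial matrix $M$ and a constant matrix $C_0$ such that $\xi(t)=\xi(x(t),u(t),\ldots,u(t+L-1))$ obeys
\begin{equation}\label{eq:dyn}
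 \xi(t+1)=M(\pi(t),\ldots,\pi(t+L))\,\xi(t),\qquad y(t+L)=C_0\xi(t).
\end{equation}
\end{Lemma}

\begin{Lemma}\label{l:absorb}
If \eqref{eq:dyn} holds along all trajectories, then both realizations in Theorem \ref{th:static} exist, the second under the stated equilibrium condition.
\end{Lemma}

These lemmas give the first two claims of Theorem \ref{th:static}. The last claim follows from Lemma \ref{l:finite}: the entries of $y(n)$ lie in $S_n$, which is a finite $R_n$-module, so they are integral over $R_n$.

\begin{Example}
Let $y(t+1)=\eta(t)^2$ and $\eta(t+1)=\eta(t)^3+u(t)$. There is no NARX equation, since $\pm\eta$ are indistinguishable while $u=0$ and are separated by a later non-zero input. For $t\ge1$, however, the vector
\[
 z(t)=\bigl(1,\ y(t),\ \eta(t-1),\ u(t-1),\ u(t-1)\eta(t-1),\ u(t-1)^2\bigr)
\]
is updated by
\[
 z\mapsto\bigl(z_1,\ y^3z_1+2yz_5+z_6,\ yz_3+z_4,\ uz_1,\ uyz_3+uz_4,\ u^2z_1\bigr),
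\]
which is linear in $z$ and scheduled by the current values of $u$ and $y$.
\end{Example}

\begin{Example}
The word ``monic'' cannot be omitted. The system $x_1(t+1)=x_1(t)^2$, $x_2(t+1)=u(t)x_1(t)$, $y=x_2$ satisfies $u(t)^2y(t+2)=u(t+1)y(t+1)^2$. Start it at $(a,0)$, apply zero inputs before time $t$, and put $u(t)=1$. The measurements up to time $t$ do not depend on $a$, while $y(t+1)=a^{2^t}$. These functions of $a$ span an infinite-dimensional space. So no finite-dimensional linear model scheduled by past and present measurements generates the next output.
\end{Example}

\section{Conclusion}
Exact ALPV models with measured scheduling exist for generic invertible smooth systems on compact regions, and for generic polynomial systems globally. In the smooth case, the original state can be kept generically if and only if $m<2r$. The results assert existence: we have not optimized the lags or the dimension in Theorem \ref{th:static}, and we do not claim that the models are stabilizable or detectable under free scheduling. For $m\ge2r$, we have not determined whether the optimal degree $\lfloor m/r\rfloor$ can be attained with a smooth scheduling map.

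\appendix
\section{Technical proofs}
A \emph{cluster of size $j$} is an ideal $I\subset C^\infty(\R^n)$ of codimension $j$. We use the following standard facts. The common zero set of $I$, called its \emph{support}, has at most $j$ points. The quotient by $I$ is a product of local algebras with residue field $\R$, one for each of these points. The ideal contains every function whose $(j-1)$-jet vanishes on the support, so polynomials map onto the quotient. Finally,
\begin{equation}\label{eq:cluster}
 \dim Q_w\ge j\iff\text{some cluster of size $j$, supported in $\X(w)$, contains $J_w$.}
\end{equation}
For the forward implication, note that by Nakayama's lemma an infinite-dimensional $\E_{x_0}/J_w\E_{x_0}$ has jet quotients of arbitrarily large finite dimension. A composition series then gives quotients of every smaller dimension.

\begin{proof}[Proof of Lemma \ref{l:open}]
Let $F_i\to F$ with $\mu_L(F_i)\ge j$, and choose windows $w_i$ and clusters $I_i$ as in \eqref{eq:cluster}. Let $c_{il}$ be the characteristic polynomial of multiplication by the coordinate $x_l$ on the quotient by $I_i$. Then $c_{il}(x_l)\in I_i$, and the roots of $c_{il}$ are coordinates of support points.

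Let $\Pi$ be the space of polynomials of degree less than $j$ in each variable. Let $P_i:C^\infty(\R^n)\to\Pi$ be tensor-product Hermite interpolation at these roots. By Newton's formula, $\phi-P_i\phi$ lies in the ideal generated by the $c_{il}(x_l)$, hence in $I_i$. So $\Pi_i=I_i\cap\Pi$ has codimension $j$ in $\Pi$.

Pass to a subsequence along which $w_i\to w$, the support points and the roots converge, and $\Pi_i\to\Pi_\infty$ in the Grassmannian. Let $P$ be interpolation at the limiting roots. Divided differences are continuous in the nodes and the function, so $\phi_i\to\phi$ implies $P_i\phi_i\to P\phi$.

The space $I=P^{-1}(\Pi_\infty)$ has codimension $j$ and contains all limits of sequences $\phi_i\in I_i$. Conversely, each $\phi\in I$ is the limit of $\phi-P_i\phi+\gamma_i\in I_i$, where $\gamma_i\in\Pi_i$ tends to $P\phi$. Hence $I$ is an ideal, and it contains $J_w$. It also contains every function vanishing near the limits of the support points. These limits lie in $\X(w)$, because $\X$ and $\U$ are closed. So $I$ is supported in $\X(w)$, and $\mu_L(F)\ge j$.

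For the second claim, compactness shows that for each $i$ the following condition on $F$ is closed: some $\X(w)$ contains $j$ points at mutual distance at least $1/i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:finite}]
Let $H$ be the homogeneous part of degree $d$ of $F(x,0)$, and let $h_t$ be the first component of the $t$th iterate of $H$. By induction, the first component of $y(t)$ is $h_t(x_0)$ plus terms of degree less than $d^t$ in $x_0=x(0)$, with coefficients polynomial in the inputs.

The resultant of the forms $h_0,\ldots,h_{n-1}$ is a polynomial in the coefficients of $F$. It is not identically zero, since $H=(x_2^d,\ldots,x_n^d,x_1^d)$ gives $h_t=x_{t+1}^{d^t}$. Suppose that it does not vanish at $F$. By the Nullstellensatz there is $e$ such that every monomial of degree $i\ge e$ equals $\sum_t\gamma_th_t$, with real forms $\gamma_t$ of degree $i-d^t$. Replacing $h_t$ by the first component of $y(t)$ changes this sum only by terms of degree less than $i$ in $x_0$. By induction on $i$, the monomials of degree less than $e$ in $x_0$ generate $S_n$ over $R_n$.

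Let $w$ have lag $n-1$. The quotient by a cluster containing $J_w$ is a homomorphic image of $S_n$ in which $R_n$ maps to the constants. Its dimension is therefore at most the number of generators, and \eqref{eq:cluster} gives $\mu_{n-1}(F)<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:generic}]
Write $F(x,u)=(g(\pi,\eta),f(\pi,\eta))$, where $\pi=(u,y)$, and where $g$ and $f$ take values in $\R^r$ and $\R^\nu$. We shall cover the exceptional maps by countably many semialgebraic sets of positive codimension in $\V_d$. The sets are indexed by \emph{patterns}, that is, by the discrete data in the argument: lengths, equalities between points, and dimensions of spans. We use that projections do not raise dimension, together with the fibre dimension formula \cite[Ch.~4]{vdD}. By the choice of $d$, elements of $\V_d$ have arbitrary $2$-jets at any $j^2(n+1)$ distinct points.

\emph{Step 1: hidden paths.}
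Let $Q$ be $\R^j$ or, when $j=3$, one of the algebras in the table below. For $j=3$ these are all the possible quotients by clusters. Smooth functions are evaluated at elements of $Q^\nu$ by Taylor expansion. A \emph{frame} is an element $\theta\in Q^\nu$ whose entries generate $Q$. The coordinates of the map $\phi\mapsto\phi(\theta)$ span a $j$-dimensional space $\Lambda(\theta)$ of functionals on $C^\infty(\R^\nu)$.

For $Q=\R^j$, a frame consists of $j$ distinct points, and $\Lambda(\theta)$ is spanned by the evaluations at them. In the other cases, $\Lambda(\theta)$ is spanned by the evaluations at the points of the frame and by the following derivatives at $\eta$.
\begin{center}
\begin{tabular}{lllll}
Type & $Q$ & $\theta$ & Frame condition & Derivatives\\ \hline
I & $\R[\epsilon]/(\epsilon^2)\times\R$ & $(\eta+\epsilon\alpha,\ \eta')$ & $\alpha\ne0,\ \eta\ne\eta'$ & $\partial_\alpha$\\
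II & $\R[\epsilon_1,\epsilon_2]/(\epsilon_1,\epsilon_2)^2$ & $\eta+\epsilon_1\alpha+\epsilon_2\beta$ & $\alpha,\beta$ independent & $\partial_\alpha,\ \lambda=\partial_\beta$\\
III & $\R[\epsilon]/(\epsilon^3)$ & $\eta+\epsilon\alpha+\epsilon^2\beta/2$ & $\alpha\ne0$ & $\partial_\alpha,\ \lambda=\partial_\alpha^2+\partial_\beta$
\end{tabular}
\end{center}
A \emph{hidden path} on $[0,T]$ consists of real vectors $\pi_t=(u_t,y_t)$ and frames $\theta_t$, $0\le t\le T$, and a real vector $y_{T+1}$, such that
\begin{equation}\label{eq:path}
 f(\pi_t,\theta_t)=\theta_{t+1}\quad(t<T),\qquad g(\pi_t,\theta_t)=y_{t+1}\quad(t\le T).
\end{equation}

Let $F\in\F$, and let a cluster with quotient $Q$ be supported in $\X(w)$ and contain $J_w$, where $w$ has lag $L$. The image of $x(t)$ in $Q^n$ has the form $(y(t),\theta_t)$. Its entries generate $Q$ by Assumption \ref{as:inv}, as in the proof of Theorem \ref{th:interp}. This gives a hidden path on $[0,L-1]$. It therefore suffices to exclude, for almost every $F\in\V_d$, paths with $Q=\R^j$ on $[0,jn-1]$, and paths of types I--III on $[0,9n-1]$.

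The \emph{letters} of a path are the distinct values of $\pi_t$. Its \emph{sites} are the distinct pairs $(\pi_t,\eta)$ with $\eta$ a point of $\theta_t$. Let $s$ and $N$ be the numbers of letters and sites, and put
\[
 \ell=\sum_{\text{letters }\pi}\dim\sum_{t:\,\pi_t=\pi}\Lambda(\theta_t),\qquad \rho=s+(\ell-js).
\]
Then $\ell\ge js$, $s\le\rho$ and $N\le\ell\le j\rho$. Call a time $t$ \emph{fresh} if $\Lambda(\theta_t)$ is not contained in the sum of the earlier spaces with the same letter. As the path grows, $\rho$ increases by an amount between $1$ and $j$ at each fresh time, and is otherwise unchanged.

\emph{Step 2: for almost every $F$, all hidden paths satisfy $\rho\le j\nu+r<jn$.}
A shortest path violating the first inequality has $\rho\le j(n+1)$, and hence at most $j^2(n+1)$ sites. Fix its pattern. Given $f$, the path is determined by its letters, $y_{T+1}$ and $\theta_0$, which make $s(m+r)+r+j\nu$ parameters. For each choice of them, \eqref{eq:path} imposes at least $r\ell$ independent affine conditions on $g$. Since $m+r\le jr-1$,
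\[
 r\ell-s(m+r)\ \ge\ r(\ell-js)+s\ \ge\ \rho\ >\ j\nu+r .
\]
There are more conditions than parameters, so these maps $F$ form a set of positive codimension. From now on we exclude them. Every path then has fewer than $jn$ fresh times and fewer than $j^2n$ sites.

\emph{Step 3: paths which end at a non-fresh time.}
Suppose that $T$ is not fresh. Every site at time $T$ has then occurred earlier. So $F$ maps each site to the state $(y,\eta)$ of some site. For a fixed pattern, the sites depend on $s(m+r)+N\nu$ parameters, and the values of $F$ at them are subject to $Nn$ conditions.

Suppose that the pattern also confines the first and second $\eta$-derivatives of $F$ at the sites to a semialgebraic set of codimension $c\ge0$. Values and derivatives are independent, so the corresponding maps $F$ form a set of codimension at least $Nr+c-s(m+r)$. We must therefore show that
\begin{equation}\label{eq:goal}
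 Nr+c>s(m+r).
\end{equation}
For $Q=\R^j$, stop the path at a non-fresh time $T\le jn-1$. Then $N\ge js$, and \eqref{eq:goal} holds with $c=0$. This proves the first claim of the lemma.

\emph{Step 4: conditions on the derivatives.}
Let $j=3$, and stop a path of type I, II or III at a non-fresh time $T\in[6n,9n-1]$. Apply an automorphism of $Q$, which does not change the spaces $\Lambda(\theta_t)$, to arrange the following.
\begin{itemize}
\item In all types, $|\alpha_0|=1$.
\item In type II, the first coordinate of $\alpha_0$ is zero, $\beta_0\perp\alpha_0$ and $|\beta_0|=1$.
\item In type III, $\beta_0\perp\alpha_0$.
\end{itemize}
Put $\iota=2$ in type II and $\iota=1$ otherwise. Then $\alpha_0$ ranges over a set of dimension $\nu-\iota$, and so does $\beta_0$ for given $\alpha_0$.

Let $e_t$ be the site which carries the derivatives at time $t$. For each such site $e$ put
\[
 V_e=\SPAN\{\partial_{\alpha_t}\mid e_t=e\},\qquad W_e=V_e+\SPAN\{\lambda_t\mid e_t=e\},
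\]
with $W_e=V_e$ in type I. Let $a_e=\dim V_e$ and $b_e=\dim W_e$. Then
\begin{equation}\label{eq:short}
 \sum_ea_e\le\sum_eb_e=\ell-N\le\ell-s=\rho+s<6n\le T .
\end{equation}
By \eqref{eq:path}, we have $\alpha_{t+1}=\partial_{\alpha_t}f(e_t)$ and $\beta_{t+1}=\lambda_tf(e_t)$, and $W_e$ annihilates $g$ at $e$. We also use the first formula to define $\alpha_{T+1}$. Let $\J$ be the space of first and second $\eta$-derivatives of $f$ at the sites.

By \eqref{eq:short} there is a first time $\tau\in[1,T]$ at which $\alpha_\tau$ lies in the span of the earlier vectors $\alpha_t$ at the same site. The tuple $(\alpha_0,\ldots,\alpha_\tau)$ ranges over a set of dimension at most $(\nu-\iota)+(\tau-1)\nu+a_{e_\tau}$. For each tuple, the equations $\partial_{\alpha_t}f(e_t)=\alpha_{t+1}$, $t<\tau$, are $\tau\nu$ independent affine conditions on $\J$. Let $B$ be the set of pairs consisting of $\alpha_0$ and a point of $\J$ whose sequence $(\alpha_t)$ has the given $\tau$ and $a_e$. We have shown that
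\[
 \dim B\le\dim\J+a_{e_\tau}-\iota .
\]
For each element of $B$, the derivatives of $g$ obey $r\sum_ea_e$ independent linear conditions. Forgetting $\alpha_0$, we obtain
\begin{equation}\label{eq:c1}
 c\ge r\sum_ea_e-(a_{e_\tau}-\iota).
\end{equation}

In types II and III, \eqref{eq:short} also gives a first time $\tau'\in[0,T]$ such that
\[
 \lambda_{\tau'}\in V_{e_{\tau'}}+\SPAN\{\lambda_t\mid t<\tau',\ e_t=e_{\tau'}\}.
\]
Let $\kappa$ be the dimension of the subspace of first-order operators in the right-hand side. Split $B$ into the fibres on which $\alpha_0,\ldots,\alpha_{T+1}$ are fixed. Each fibre is the affine subspace of $\J$ obtained by prescribing the values of all $V_e$ on $f$, so the fibres have equal dimensions. Fix one of them.

If $\tau'\ge1$, then $\beta_{\tau'}$ lies in an affine space of dimension $\kappa$ determined by the earlier $\beta_t$. So $(\beta_0,\ldots,\beta_{\tau'})$ ranges over a set of dimension at most $(\nu-\iota)+(\tau'-1)\nu+\kappa$. By the choice of $\tau'$, the equations $\lambda_tf(e_t)=\beta_{t+1}$, $t<\tau'$, are $\tau'\nu$ independent conditions on the fibre. If $\tau'=0$, then the type is II, and $\beta_0$ is a unit vector orthogonal to $\alpha_0$ in a $\kappa$-dimensional space containing $\alpha_0$. It thus has $\kappa-2$ parameters.

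In both cases, the triples consisting of $\alpha_0$, $\beta_0$ and a point of $\J$ which have the given pattern form a set of dimension at most $\dim B+\kappa-\iota$. For each triple, $g$ obeys $r\sum_eb_e$ independent conditions. Hence
\begin{equation}\label{eq:c2}
 c\ge r\sum_eb_e-(a_{e_\tau}-\iota)-(\kappa-\iota).
\end{equation}

\emph{Step 5: proof of \eqref{eq:goal}.}
In type I we have $N\ge2s$, and at least $s$ sites carry derivatives. By \eqref{eq:c1}, $c\ge rs$. So $Nr+c\ge3rs>s(m+r)$.

In types II and III, all $N\ge s$ sites carry derivatives, and $b_e\ge2$. It suffices to show that $c>mN$. Put $E=\sum_e(b_e-2)$, so that $r\sum_eb_e=2rN+rE$.
\begin{itemize}
\item \emph{Type III.} Let $\kappa_e\ge1$ be the dimension of the space of first-order operators in $W_e$. The operators $\partial_{\alpha_t}^2$ at $e$ span a space of dimension at least $a_e$, so $b_e-2\ge(a_e-1)+(\kappa_e-1)$. As $\kappa\le\kappa_{e_{\tau'}}$, we get $E\ge(a_{e_\tau}-1)+(\kappa-1)$. By \eqref{eq:c2}, $c\ge2rN>mN$.
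\item \emph{Type II, $r\ge2$.} Both $a_{e_\tau}-2$ and $\kappa-2$ are at most $E$. By \eqref{eq:c2}, again $c\ge2rN>mN$.
\item \emph{Type II, $r=1$.} Here $m=1$, and \eqref{eq:c1} gives $c\ge\sum_{e\ne e_\tau}a_e+2\ge N+1$.
\end{itemize}
This proves \eqref{eq:goal} in all cases, and with it the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sharp}]
Let $\mathbf e$ be the first unit vector of $\R^\nu$. After translating and rescaling the coordinates, we may assume that $0$ is interior to $\U$ and that $\xi_i=(0,i\mathbf e)$, $0\le i\le k$, are interior to $\X$. Let $u^{[1]},\ldots,u^{[k]}\in\R^r$ be disjoint blocks of the input, and set the remaining inputs to zero along the trajectories below. Define $F^0=(g,f)\in\F$ by
\[
 g=2y+\sum_{l=1}^k\eta_1^l\,u^{[l]},\qquad f=\Bigl(\eta_1+\frac{\sin2\pi\eta_1}{4\pi},\ 2\eta_2,\ldots,2\eta_\nu\Bigr),
\]
where, in this formula only, $\pi$ is the usual constant. For any $F$, consider the map between spaces of dimension $(k+1)n$ given by
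\[
 G_F(y,\eta^0,\ldots,\eta^k,u^{[1]},\ldots,u^{[k]})=\bigl(F((y,\eta^i),u)\bigr)_{i=0}^k .
\]
At $y=0$, $\eta^i=i\mathbf e$, $u=0$, the map $G_{F^0}$ has the value $(\xi_i)_i$. Its derivative there is invertible, because the Vandermonde matrix of $0,\ldots,k$ is. By the inverse function theorem, for $F$ near $F^0$ the map $G_F$ has a local inverse on a fixed neighborhood of $(\xi_i)_i$, and this inverse is uniformly close to that of $G_{F^0}$.

Let $\mathcal B_\delta$ be the set of tuples $((y,\eta^i))_i$ with a common $y$, such that $|y|_\infty\le\delta$ and $|\eta^i-i\mathbf e|_\infty\le\delta$. The derivative of $f$ at $i\mathbf e$ is $\mathrm{diag}(3/2,2,\ldots,2)$. So for small $\delta$, every tuple in $\mathcal B_\delta$ is the image under $F^0$, with $u=0$, of a tuple in $\mathcal B_{3\delta/4}$. Fix such a $\delta$, small enough that all these states lie in $\X$.

For all $F$ near $F^0$, every tuple in $\mathcal B_\delta$ is then the image of a tuple in $\mathcal B_\delta$ under a common input from $\U$. Iterating backwards from $(\xi_i)_i$ gives the required trajectories. Choose $u^*\in\U$ whose only non-zero block is $u^{[k]}$. For $F^0$, the alternating sum in the lemma equals $(-1)^kk!\,u^{[k]}\ne0$, and it stays non-zero for nearby $F$.
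\end{proof}

\begin{proof}[Proof of Lemma \ref{l:module}]
Write $R=R_L$ and $S=S_L$, and let $\bar R$ be the ring of elements of $S$ which are integral over $R$. We use two classical facts \cite[Ch.~V]{Bourbaki}.
\begin{enumerate}
\item[(a)] The integral closure of a finitely generated domain over a field, taken in a finite extension of its fraction field, is a finite module over that domain.
\item[(b)] If $U$ is a tuple of indeterminates, then the integral closure of $R[U]$ in $S[U]$ is $\bar R[U]$.
\end{enumerate}
The fraction field of $S$ is finitely generated, so its elements which are algebraic over the fraction field of $R$ form a finite extension of the latter. By (a), and since $R$ is Noetherian, $\bar R$ is a finite $R$-module. The monic equations say that the entries of $y(L)$ belong to $\bar R$. Let $\xi$ be a finite list of generators of $\bar R$ which includes these entries. Then $y(L)=C_0\xi$ for a constant matrix $C_0$.

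Let $\sigma:S\to S[u(L)]$ be the time shift, that is, the substitution $x(0)\mapsto F(x(0),u(0))$, $u(i)\mapsto u(i+1)$. The entries of $\sigma\xi$ are integral over $\sigma R$, which is generated by $\pi(1),\ldots,\pi(L)$. These generators are integral over $R[u(L)]$, hence so are the entries of $\sigma\xi$. By (b) they lie in $\bar R[u(L)]$. Thus $\sigma\xi=M\xi$ for a matrix $M$ over $R[u(L)]$. These are polynomial identities, so by time invariance they give \eqref{eq:dyn}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:absorb}]
Let $\delta$ bound the degree of $M$. For $t\ge L$, let $z(t)$ be the vector of all products
\[
 \xi_l(t-L)\prod_{i=1}^L\pi(t-i)^{\gamma_i},\qquad |\gamma_i|\le(L+1-i)\delta,
\]
where the $\gamma_i$ are multi-indices. An entry of $z(t+1)$ has the form
\[
 \xi_l(t+1-L)\,\pi(t)^{\gamma_1}\prod_{i=1}^{L-1}\pi(t-i)^{\gamma_{i+1}} .
\]
Substitute \eqref{eq:dyn} for the first factor. The result is linear in $\xi(t-L)$, and for $1\le i\le L$ its degree in $\pi(t-i)$ is at most $\delta+(L-i)\delta$. Hence $z(t+1)=A(\pi(t))z(t)$ and $y(t)=\hat Cz(t)$ for $t\ge L$, with $A$ polynomial and $\hat C$ constant.

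It remains to cover the first $L$ steps. Let $\delta'$ bound the degrees of $z(L)$ and $y(0),\ldots,y(L-1)$ as elements of $S_L$. Add state blocks $\zeta_0,\ldots,\zeta_{L-1}$. At time $i$, the block $\zeta_i$ holds the monomials of degree at most $\delta'$ in $x(0),u(0),\ldots,u(i-1)$, and at all other times it is zero. Put $z(t)=0$ for $t<L$. There are polynomial matrices $E_i$ such that, for all $t\ge0$,
\begin{gather*}
 \zeta_0(t+1)=0,\qquad \zeta_{i+1}(t+1)=E_i(u(t))\zeta_i(t)\quad(i<L-1),\\
 z(t+1)=A(\pi(t))z(t)+E_{L-1}(u(t))\zeta_{L-1}(t).
\end{gather*}
The output is a constant linear function of the enlarged state, whose initial value is polynomial in $x(0)$. This is a system of the form \eqref{eq:static}. Its equations determine $y$ recursively, so its output is that of \eqref{eq:poly}.

Finally, suppose that $F(0,0)=0$, $h(0)=0$ and $x(0)=0$. Extend the trajectory by zero to negative times. The blocks $\zeta_i$ are then unnecessary, and $z(0)$ is a fixed vector $z^*$ with $A(0)z^*=z^*$ and $\hat Cz^*=0$. Write $(A(\pi)-A(0))z^*=B(\pi)u+K(\pi)y$ with polynomial matrices $B$ and $K$. Then $\tilde z=z-z^*$ satisfies $\tilde z(0)=0$, $y=\hat C\tilde z$ and
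\[
 \tilde z(t+1)=\bigl(A(\pi(t))+K(\pi(t))\hat C\bigr)\tilde z(t)+B(\pi(t))u(t).
\]
Expanding the matrices in monomials of $\pi(t)$, including the monomial $1$, gives \eqref{eq:alpv}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{PMT} M.~Petreczky, G.~Merc\`ere, R.~T\'oth. Affine LPV systems: realization theory, input-output equations and relationship with linear switched systems. arXiv:1209.0345, 2012.
\bibitem{PTM17} M.~Petreczky, R.~T\'oth, G.~Merc\`ere. Realization theory for LPV state-space representations with affine dependence. \emph{IEEE Trans. Automat. Control} 62, 2017.
\bibitem{PTM23} M.~Petreczky, R.~T\'oth, G.~Merc\`ere. Minimal realizations of input-output behaviors by LPV state-space representations with affine dependency. arXiv:2305.08508, 2023.
\bibitem{Ichalal} D.~Ichalal, B.~Marx, S.~Mammar, D.~Maquin, J.~Ragot. How to cope with unmeasurable premise variables in Takagi--Sugeno observer design: dynamic extension approach. \emph{Eng. Appl. Artif. Intell.} 67, 2018.
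\bibitem{Boyd} S.~Boyd, L.~El~Ghaoui, E.~Feron, V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{SchoukensToth} M.~Schoukens, R.~T\'oth. Linear parameter varying representation of a class of MIMO nonlinear systems. arXiv:1809.05011, 2018.
\bibitem{Abbas} H.~S.~Abbas, R.~T\'oth, M.~Petreczky, N.~Meskin, J.~Mohammadpour Velni, P.~J.~W.~Koelewijn. LPV modeling of nonlinear systems: a multi-path feedback linearization approach. \emph{Int. J. Robust Nonlinear Control} 31, 2021.
\bibitem{Jouan} P.~Jouan. Immersion of nonlinear systems into linear systems modulo output injection. \emph{SIAM J. Control Optim.} 41, 2003.
\bibitem{Takens} F.~Takens. Detecting strange attractors in turbulence. In \emph{Lecture Notes in Math.} 898, Springer, 1981.
\bibitem{Aeyels} D.~Aeyels. Generic observability of differentiable systems. \emph{SIAM J. Control Optim.} 19, 1981.
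\bibitem{Stark} J.~Stark, D.~S.~Broomhead, M.~E.~Davies, J.~Huke. Delay embeddings for forced systems. II. Stochastic forcing. \emph{J. Nonlinear Sci.} 13, 2003.
\bibitem{GK} J.-P.~Gauthier, I.~Kupka. \emph{Deterministic Observation Theory and Applications}. Cambridge University Press, 2001.
\bibitem{AV} S.~Ammar, J.-C.~Vivalda. On the genericity of the observability of controlled discrete-time systems. \emph{ESAIM Control Optim. Calc. Var.} 11:161--179, 2005.
\bibitem{Levin} M.~Levin. Finite-to-one equivariant maps and mean dimension. Preprint, 2023.
\bibitem{JG} P.~Jouan, J.-P.~Gauthier. Finite singularities of nonlinear systems. Output stabilization, observability, and observers. \emph{J. Dynam. Control Systems} 2, 1996.
\bibitem{SYC} T.~Sauer, J.~A.~Yorke, M.~Casdagli. Embedology. \emph{J. Stat. Phys.} 65, 1991.
\bibitem{EJ} S.~Eberhard, U.~Jezernik. Babai's conjecture for high-rank classical groups with random generators. \emph{Invent. Math.} 227, 2022.
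\bibitem{Sontag} E.~D.~Sontag. \emph{Polynomial Response Maps}. Springer, 1979. Revised as: Discrete-time polynomial systems with inputs and outputs: structure, reachability, observability, and minimal realizations, arXiv:2609.36423, 2026.
\bibitem{MM} C.~A.~Micchelli, P.~Milman. A formula for Kergin interpolation in $\R^k$. \emph{J. Approx. Theory} 29, 1980.
\bibitem{GG} M.~Golubitsky, V.~Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Bourbaki} N.~Bourbaki. \emph{Commutative Algebra, Chapters 1--7}. Springer, 1989.
\end{thebibliography}
\end{document}
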